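# Optimal searches for reference policies and the oracle complexity of Carathéodory's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aspiration-based agent must make the expected totals of $d$ evaluation metrics fall into a given convex set. Dima, Fischer, Heitzig and Oliver reduced this task to finding $d+1$ reference policies whose values enclose a point of that set. They left the cost of this search open and conjectured that $O(d)$ planning passes suffice in well-behaved random environments. Geometrically, the problem is to write a point exactly as a convex combination of the answers of a linear optimization oracle.

We determine the deterministic oracle complexity of this problem up to constant factors. If $\kappa$ is the ratio of outer to inner radius around the target, it is $\Theta\big(d\log(2+\kappa^2\log\kappa/d)\big)$. Linearly many passes therefore suffice exactly when $\kappa=O(\sqrt{d/\log d})$, and at $\kappa=\sqrt d$ the answer is $\Theta(d\log\log d)$. If only the affine-invariant coefficient of symmetry $\sigma\le 1/21$ is known, the complexity is $\Theta(d\log(d/\sigma))$, which is superlinear even for constant $\sigma$. In random environments with long enough horizons, our search attains the conjectured $O(d)$ in expectation.

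## 1 Introduction

Many tasks are easier to describe by a set of acceptable outcomes than by a quantity to maximize. Dima et al. [7] show how an agent can fulfill such an *aspiration* exactly in expectation while keeping freedom to choose its actions by safety criteria. Their agent needs $d+1$ *reference policies* whose value vectors span a simplex that meets the aspiration set. They search for these heuristically, running one backward induction for each of a sequence of directions. This is the step of their construction that has no complexity bound. On the basis of experiments, they conjecture that it takes $O(d)$ passes on average.

We ask how many passes the best search needs. The count matters most when the environment has to be learned, since each pass is then a training run. The question also concerns a basic operation of convex optimization. A pass optimizes a linear function over a polytope, and the search has to produce an exact Carathéodory decomposition of a given point.

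Grötschel, Lovász and Schrijver [8] showed that such decompositions can be found in polynomial time. Later work gives nearly linear reductions between oracles [10], accuracy certificates [14] and exact dual solutions [6]. Approximate decompositions with error $\epsilon$ take $O(\epsilon^{-2})$ calls [12], as does reinforcement learning with convex constraints [13]. For recent work on the oracle complexity of approximate minimization, see [18, 19].

For the exact problem, cutting-plane arguments give $O(d\log(d\kappa))$ passes, where $\kappa$ is the condition number defined below. The hard functions of Nemirovski and Yudin [15] can be adapted to give $\Omega(d\log(2+\kappa^2/d))$. At $\kappa=\sqrt d$, the value for the center of a cube, these bounds leave the whole range from $d$ to $d\log d$ open.

We will see that neither is sharp there. For all $d,\kappa\ge2$, the optimal number of passes is of order

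$$N(d,\kappa)=d\,\log\Big(2+\frac{\kappa^2\log\kappa}{d}\Big)$$

(Theorems 1 and 3). The inner logarithm is the cost of exactness. Our search halves a residual logarithmically often and pays for all halvings from one potential. Our lower bound stacks logarithmically many hard problems at growing scales. A similar factor appears in the $O(\kappa^2\log d)$ bound for the modified perceptron algorithm of Blum et al. [3].

The number $\kappa$ depends on the units of the metrics, and [7] also raises the question of invariance under reparameterization. For the invariant coefficient of symmetry $\sigma$, we find the order $d\log(d/\sigma)$ (Theorems 2 and 4). Here the upper bound combines known tools, and the new part is the lower bound for constant $\sigma$. Finally, Theorem 5 gives the linear average bound for our search in random environments of the kind tested in [7].

## 2 Preliminaries

*Environment and aspiration.* An environment is a finite acyclic Markov decision process with initial state $s_0$. Each transition yields a vector $f(s,a,s')\in\mathbb R^d$, called its *Delta*. The value $V^\pi(s_0)$ of a policy is the expected sum of its Deltas. The values of all policies form a polytope $\mathcal V(s_0)$ whose vertices are attained by pure Markov policies [7]. The aspiration is a polytope $\mathcal E_0$. We put

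$$K=\mathcal V(s_0)-\mathcal E_0,\qquad h(y)=\max_{v\in K}y\cdot v .$$

*Passes.* A *pass* in direction $y\ne0$ runs backward induction for the reward $y\cdot f$ and subtracts from the resulting value a point of $\mathcal E_0$ that minimizes the inner product with $y$. It thus returns some $v\in K$ with $y\cdot v=h(y)$. Ties are broken by a fixed ordering of the actions.

A *search* chooses directions adaptively and learns about $K$ only from the answers. It ends when its list $W$ of answers is *complete*, meaning $0\in\operatorname{conv}W$. By Carathéodory's theorem, $d+1$ of the answers then suffice, and their policies are the required reference policies. A nonempty list is incomplete exactly when some $u$ has $u\cdot v<0$ for all $v\in W$.

The convex hull of any finite list of points occurs as $K$: take a one-step environment with one action per point and $\mathcal E_0=\{0\}$.

*Conditioning and balance.* Let $B(r)$ be the Euclidean ball of radius $r$ about $0$. We call $K$ *$\kappa$-conditioned* if $B(R/\kappa)\subseteq K\subseteq B(R)$ for a known $R$, which we scale to $1$. We call $K$ *$\sigma$-balanced*, for $0<\sigma\le1$, if it has nonempty interior and $-\sigma K\subseteq K$.

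Each condition holds for some parameter value exactly when $0\in\operatorname{int}K$. For a feasible aspiration, this says that fulfilling it does not force the agent to maximize any nonzero linear combination of the metrics.

*Tools.* We write $\operatorname{unit}(x)=x/|x|$ and $\operatorname{unit}(0)=0$. The letters $c,C$ denote positive absolute constants. We use three standard facts.

- **John's theorem** [1]. If $E$ is the largest ellipsoid in a convex body $P\subset\mathbb R^d$ and $\mu$ is its center, then $P-\mu\subseteq d(E-\mu)$.
- **Cap bound** [1]. If $x$ is uniform on the unit sphere of an $n$-dimensional subspace, then $\mathbb E(x\cdot a)^2\le|a|^2/n$ and $\Pr(|x\cdot a|>\varepsilon|a|)\le2e^{-n\varepsilon^2/2}$.
- **Talagrand's inequality** [16]. A convex $\rho$-Lipschitz function $Z$ of independent variables in $[0,1]$ satisfies $\Pr(|Z-\mathbb EZ|>t)\le Ce^{-ct^2/\rho^2}$.

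## 3 Finding reference policies

### 3.1 Penalized inscribed ellipsoids

For positive definite $S$, let $(\mu,S)$ denote the ellipsoid $\mu+S^{1/2}B(1)$. It lies in the half-space $\{y:a\cdot y\le\beta\}$ exactly when $\sqrt{a^\top Sa}\le\beta-a\cdot\mu$. Given $\alpha\ge0$, a polyhedron $P$ with nonempty interior and a *target* $\theta\in\mathbb R^d$, define

$$F(P,\theta)=\max_{(\mu,S)\subseteq P}\Big[\log\det S-\alpha\big(|\mu-\theta|^2+\operatorname{tr}S\big)\Big].$$

The maximum exists if $\alpha>0$ or $P$ is bounded. Finding it is a convex program in the variables $\mu$ and $S^{1/2}$.

For $\alpha=0$, the next lemma and the idea of its proof come from the method of inscribed ellipsoids [17]. We show that the argument survives the penalty, which plays the role of the Gaussian prior in online learning [9].

**Lemma 1.** *Let $(\mu,S)$ attain $F(P,\theta)$, let $\mu\cdot v\ge1$, and suppose $P'=P\cap\{y:y\cdot v\le1\}$ has nonempty interior. Then $F(P',\theta)\le F(P,\theta)-2\log(9/8)$.*

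*Proof.* Let $(\mu',S')$ attain $F(P',\theta)$. Write $S=LL^\top$ and $S'=LD^2L^\top$ with $D$ positive diagonal, and let $\lambda$ be the smallest diagonal entry of $D$. Put $\bar\mu=(\mu+\mu')/2$ and $\Delta=(\mu-\mu')/2$. It suffices to find an ellipsoid in $P$ whose objective exceeds the average of the two optima by at least $\log(9/8)$.

If $\lambda\le1/2$, take $\bar\mu+\frac12L(I+D)B(1)$. By convexity, it lies in $P$ and its penalty is at most the average penalty. Its log-determinant exceeds the average by

$$\sum_i\log\frac{(1+D_{ii})^2}{4D_{ii}}\ge\log\frac98 .$$

If $\lambda>1/2$, take $(\bar\mu,\,LDL^\top+\Delta\Delta^\top)$. For each constraint $a\cdot y\le\beta$ of $P$,

$$(\beta-a\cdot\bar\mu)^2-(a\cdot\Delta)^2=(\beta-a\cdot\mu)(\beta-a\cdot\mu')\ge|L^\top a|\,|DL^\top a|\ge a^\top LDL^\top a,$$

so this ellipsoid lies in $P$. Its penalty is at most the average, because $D\preceq(I+D^2)/2$ and $|\bar\mu-\theta|^2+|\Delta|^2=\frac12(|\mu-\theta|^2+|\mu'-\theta|^2)$. Its log-determinant exceeds the average by $\log(1+\Delta^\top(LDL^\top)^{-1}\Delta)$. Since $2v\cdot\Delta\ge1-v\cdot\mu'\ge|DL^\top v|$, Cauchy–Schwarz gives

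$$\Delta^\top(LDL^\top)^{-1}\Delta\ge\frac{(v\cdot\Delta)^2}{v^\top LDL^\top v}\ge\frac\lambda4\ge\frac18 .\qquad\square$$

For a list $W$ of answers, put $P(W)=\{y:y\cdot v\le1\text{ for all }v\in W\}$. The optimal center tells us how well $W$ represents the target, and the target can be changed at a bounded cost.

**Lemma 2.** *Let $\alpha>0$, let $P=P(W)$, and let $(\mu,S)$ attain $F(P,\theta)$. Then $\theta-\mu\in\operatorname{cone}W$. If $|\theta'|=|\theta|$, then*

$$F(P,\theta')\le F(P,\theta)+\alpha\big(2\mu\cdot(\theta'-\theta)+|\theta'-\theta|^2\big).$$

*Proof.* If $\theta-\mu\notin\operatorname{cone}W$, some $u$ has $u\cdot(\theta-\mu)>0$ and $u\cdot v\le0$ for all $v\in W$. A small translation along $u$ keeps the ellipsoid in $P$ and lowers its penalty, a contradiction.

Let $g(\nu)$ be the maximum of $\log\det S-\alpha\operatorname{tr}S$ over ellipsoids in $P$ with center $\nu$. This function is concave. Hence $g(\nu)-\alpha|\nu-\theta|^2$ is strongly concave, and it is at most $F(P,\theta)-\alpha|\nu-\mu|^2$. It follows that

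$$g(\nu)-\alpha|\nu-\theta'|^2\le F(P,\theta)+\alpha\big(2\nu\cdot(\theta'-\theta)-|\nu-\mu|^2\big).$$

Maximizing over $\nu$ gives the claim. $\square$

### 3.2 Searching with a known scale

The search first collects answers that span $\mathbb R^d$ robustly. It then approximates the negative of their sum by a nonnegative combination of answers, halving the residual in each phase. Once the residual is small, the spanning answers absorb it exactly.

> **Algorithm 1.** Put $m=\lceil\log_2(6d\kappa^2)\rceil$ and $\alpha=(1+\kappa^2m/d)^{-1}$. Start with an empty list $W$ and append every answer to it.
>
> 1. While $A=\sum_{v\in W}vv^\top$ has an eigenvalue below $\eta=1/(4\kappa^4)$, run a pass along a corresponding unit eigenvector.
> 2. Put $W_0=W$ and $r_0=-\sum_{v\in W_0}v$.
> 3. For $j=1,\dots,m$, stopping early if $r_{j-1}=0$:
>    - Put $\theta=2\kappa\operatorname{unit}(r_{j-1})$.
>    - While the center $\mu$ attaining $F(P(W),\theta)$ has $|\mu|\ge\kappa$, run a pass in direction $\mu$.
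>    - Put $r_j=|r_{j-1}|\,\mu/(2\kappa)$.

**Theorem 1.** *If $K$ is $\kappa$-conditioned with $\kappa\ge2$, Algorithm 1 finds a complete list in at most*

$$123d+5d\log(1+\kappa^2m/d)=O(N(d,\kappa))$$

*passes. This remains true if each pass merely returns some $v\in K$ with $y\cdot v\ge|y|/\kappa$. The same order is attainable without knowing $\kappa$.*

*Proof.* *Passes in step 1.* Each pass multiplies $\det(I+A/\eta)$ by

$$1+v^\top(\eta I+A)^{-1}v\ge1+\frac{(y\cdot v)^2}{2\eta}\ge1+2\kappa^2 .$$

After $3d$ passes we would have $\operatorname{tr}A\le3d$, so the determinant would be at most $(1+12\kappa^4)^d<(1+2\kappa^2)^{3d}$. Thus $|W_0|<3d$ and $|r_0|<3d$.

*Passes in step 3.* The unit ball always lies in $P(W)$, and $\log x-\alpha x\le\log(1/\alpha)-1$ for $x>0$. Hence at all times

$$-4\alpha\kappa^2-d\le F(P(W),\theta)\le d\log(1/\alpha)-d .$$

Each answer has $\mu\cdot v\ge|\mu|/\kappa\ge1$, so by Lemma 1 it lowers $F$ by more than $1/5$. The target changes at most $m-1$ times, always when $|\mu|<\kappa$. By Lemma 2, each change raises $F$ by at most $24\alpha\kappa^2$. The number of passes is therefore at most $5d\log(1/\alpha)+120\alpha\kappa^2m$, and $\alpha\kappa^2m\le d$.

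The total is $O(N(d,\kappa))$: if $\kappa\ge d^{1/4}$ then $m=O(\log\kappa)$, and otherwise $\kappa^2m/d=O(1)$.

*Completeness.* We have $|r_j|\le|r_{j-1}|/2$, and $r_{j-1}-r_j\in\operatorname{cone}W$ by Lemma 2. So the last residual $r$ satisfies $|r|<1/(2\kappa^2)$ and $r_0-r\in\operatorname{cone}W$. Let $A$ be the matrix at the end of step 1, and put $c_v=v^\top A^{-1}r$ for $v\in W_0$. Then $r=\sum c_vv$ and $\sum c_v^2=r^\top A^{-1}r\le|r|^2/\eta<1$. Consequently

$$0=(r_0-r)+\sum_{v\in W_0}(1+c_v)\,v$$

is a nonnegative combination of answers with positive total weight.

*Unknown $\kappa$.* Try increasing guesses for which $N(d,\cdot)$ doubles. Abandon a guess when an answer violates its required inequality. Up to that point the bound above applies, so the costs form a geometric series. $\square$

### 3.3 Searching without a scale

Now suppose we know only that $K$ is $\sigma$-balanced. Following Betke and Henk [2], first run $d$ passes in which each direction $y_i$ is orthogonal to the earlier answers $v_1,\dots,v_{i-1}$. Put $M=(d+1)(1+1/\sigma)$. Then, while $W$ is incomplete, run a pass in the direction of the center $\mu$ of the largest ellipsoid in

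$$P=\{y:-M\le y\cdot v\le1\text{ for all }v\in W\}.$$

**Theorem 2.** *This search ends after $O(d\log(2d/\sigma))$ passes.*

*Proof.* If $W$ is incomplete, a separating vector can be scaled to give $u\in P$ and $v^*\in W$ with $u\cdot v^*=-M$. By John's theorem, $\mu-(u-\mu)/d\in P$. This yields $\mu\cdot v^*\le(d-M)/(d+1)\le-1/\sigma$. Since $-\sigma v^*\in K$, we get $h(\mu)\ge1$. By Lemma 1 with $\alpha=0$, the pass multiplies the volume of the largest ellipsoid by at most $8/9$.

Use the coordinates $(y\cdot v_1,\dots,y\cdot v_d)$. In them, $P\subseteq[-M,M]^d$. By balance, $P$ always contains the simplex with vertices $0$ and $y_i/h(y_i)$. Its nonzero vertices form a triangular matrix with unit diagonal, so it has volume $1/d!$ and contains an ellipsoid of volume at least $d^{-d}/d!$. Hence there are at most $d+d\log(2Md^2)/\log(9/8)$ passes. $\square$

## 4 Bounding the number of passes from below

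Both lower bounds use an adversary that keeps a growing list of *candidates*. On each query it appends new candidates and returns the first maximizer in its list. At the end it appends further points, and the final list becomes the ordered action set of a one-step environment. We have to check two properties.

- *Consistency:* no point appended after a query has a larger inner product with that query than its answer. A deterministic search then receives the same answers in the final environment.
- *Separation:* one vector $u$ has negative inner product with all candidates. The answers are then incomplete.

Throughout this section, $\varepsilon=d^{-2/5}$.

### 4.1 Hiding one direction

Our building block is a homogeneous version of the hard functions in [15], analyzed by guessing signs as in [4].

Fix integers $k,b\ge1$. Draw independent uniform signs $\omega_{il}$ for $1\le i\le k$ and $1\le l\le b$, and put $c_{il}=\sum_{j\le l}4^{-j}\omega_{ij}$, with $c_{i0}=0$. For $y=(y_0,\dots,y_k)$, write $t=y_0/\sqrt k$. Let $G\subset B(1)\subset\mathbb R^{k+1}$ consist of the coefficient vectors of the linear forms

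$$\ell_{il}(y)=4^{-l}\Big(-\omega_{il}(y_i-c_{i,l-1}t)+\tfrac12\,4^{-l}t\Big),\qquad \ell_i^\pm(y)=\tfrac14(\pm2y_i-t).$$

Put $p=\operatorname{unit}(\sqrt k,c_{1b},\dots,c_{kb})$ and $\gamma=16^{-b}/(9\sqrt k)$.

**Lemma 3.** *Every $a\in G$ satisfies $p\cdot a\le-\gamma$. Moreover, there is a rule for returning maximizers over $G$ such that, for every query strategy, with probability at least $1-e^{-kb/8}$ the first $\lfloor kb/4\rfloor$ answers all satisfy $y\cdot a\ge\gamma|y|$.*

*Proof.* We have $\omega_{il}(c_{ib}-c_{i,l-1})\ge\frac23\,4^{-l}$ and $|c_{ib}|\le1/3$. At the point $(\sqrt k,c_{1b},\dots,c_{kb})$, therefore, $\ell_{il}\le-16^{-l}/6$ and $\ell_i^\pm\le-1/12$. This point has norm at most $\sqrt{2k}$, which proves the first claim.

For a query $y$, put $Y=\max(|t|,|y_1|,\dots,|y_k|)\ge|y|/\sqrt{2k}$. If $t\le0$, one of the forms $\ell_i^\pm$ is a maximizer and has value at least $Y/4$. We return it.

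If $t>0$, we reveal signs, in increasing order of $l$ within each coordinate. When $l$ is the first unrevealed level of coordinate $i$, put

$$U_i=4^{-l}\big(|y_i-c_{i,l-1}t|+\tfrac12\,4^{-l}t\big).$$

Then $\ell_{il'}(y)\le U_i$ for all $l'\ge l$. For $l'>l$, this follows from $|c_{i,l'-1}-c_{i,l-1}|\le\frac43\,4^{-l}$ and $\frac13+\frac1{32}<\frac12$.

Reveal the next sign of a coordinate with largest $U_i$. Repeat until the revealed form equals its bound $U_i$ or no signs remain. Then return the best form that involves only revealed signs. It is a maximizer over $G$. If the procedure ended with equality, its value is at least $16^{-b}t/2$ and at least every $\ell_i^\pm(y)$. It is hence at least $16^{-b}Y/2\ge\gamma|y|$.

Unrevealed signs stay uniform, so each revealed sign gives equality with conditional probability at least $1/2$. For $\lfloor kb/4\rfloor$ queries to reveal all $kb$ signs, at most a quarter of the signs can give equality. By Hoeffding's inequality, this has probability at most $e^{-kb/8}$. $\square$

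### 4.2 Combining blocks at growing scales

At a given $\kappa$, a block of smaller dimension supports more levels $b$. We use about $\log d$ such blocks and force the search to work through them one after another.

**Theorem 3.** *For $d,\kappa\ge2$, every deterministic search needs $\Omega(N(d,\kappa))$ passes in some $\kappa$-conditioned environment. If passes are only required to return $v\in K$ with $y\cdot v\ge|y|/\kappa$, the bound also holds in expectation for randomized searches.*

*Proof.* Take a polytope between $B(1/2)$ and $B(1)$ in which any $d$ vertices are linearly independent. It requires $d+1$ passes. So we may assume that $X=\kappa^2\log\kappa/d$ exceeds a large constant.

*Parameters.* If $\kappa^2\ge d\log\kappa$, put $m=1$. In that case $\kappa^2/d\ge\sqrt X$. Otherwise $X<\log^2\kappa$, so $\kappa$ and $d$ are large and $\kappa=d^{1/2+o(1)}$. We then put $m=\lfloor\frac14\log_2d\rfloor$, which gives $\kappa^2m/d=\Omega(X)$.

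Let $k=\lfloor d/m\rfloor-1$ and $\delta=2/\kappa$, and let $b$ be the largest integer with $\gamma\ge6\delta$. In both cases $b=\Theta(\log X)$. Put $r_j=(m-j)(\delta+\varepsilon)$. Then

$$\delta+r_1\le\tfrac12,\qquad r_1\,\varepsilon\,2^{m+1}\le\delta.\tag{1}$$

Indeed, $r_1=0$ if $m=1$, and otherwise $r_1\varepsilon2^{m+1}=d^{-11/20+o(1)}$.

*The adversary.* Split the coordinates into $m$ blocks of size $k+1$, preceded by any leftover coordinates. Write $y_{<j},y_j,y_{>j}$ for the components of $y$ before, in and after block $j$. In block $j$ place an independent copy $(G_j,p_j)$ of $(G,p)$, transformed by an independent uniformly random orthogonal map.

Stage $j=1,\dots,m$ lasts for $\lfloor kb/4\rfloor$ queries. On query $y$, obtain the maximizer $a\in G_j$ for $y_j$ from Lemma 3, and append the candidate

$$v=\delta\operatorname{unit}(y_{<j})+\tfrac12a+r_j\operatorname{unit}(y_{>j}).$$

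By (1), $|v|\le1$. After the last stage, append the vertices of a polytope between $B(\delta/2)$ and $B(\delta)$. The resulting $K$ is $\kappa$-conditioned.

With probability at least $1/2$, the following hold for every stage $j$ and each of its queries $y$:

$$y_j\cdot a\ge\gamma|y_j|,\qquad |y_i\cdot a'|\le\varepsilon|y_i|\quad\text{for all }i>j\text{ and }a'\in G_i\cup\{p_i\}.\tag{2}$$

The first condition fails with probability at most $me^{-kb/8}$. The second is empty if $m=1$. Otherwise, queries in stage $j$ are independent of the later blocks, and the cap bound applies to polynomially many pairs, each with failure probability $\exp(-d^{1/5-o(1)})$. Fix an outcome satisfying (2).

*Consistency.* For a query $y$ in stage $j$, its own candidate has value

$$y\cdot v=\delta|y_{<j}|+\tfrac12\max_{a'\in G_j}y_j\cdot a'+r_j|y_{>j}|\ \ge\ \delta|y_{<j}|+3\delta|y_j|+r_j|y_{>j}|\ \ge\ \delta|y|.$$

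No other candidate of stage $j$, and no point of $B(\delta)$, has a larger value. By (2), a candidate $v'$ of a stage $i>j$ satisfies

$$y\cdot v'\le\delta|y_{<i}|+\varepsilon|y_i|+r_i|y_{>i}|\le\delta|y_{<j}|+\delta|y_j|+(\delta+\varepsilon+r_i)|y_{>j}|\le y\cdot v .$$

*Separation.* Put $u=\sum_j2^jp_j$, so that $|u_{<j}|\le2^j$. By Lemma 3, (1) and (2), a candidate of stage $j$ satisfies

$$u\cdot v\le2^j\delta-3\cdot2^j\delta+r_j\,\varepsilon\,2^{m+1}\le-3\delta .$$

The answers are thus still incomplete after $m\lfloor kb/4\rfloor=\Omega(d\log X)$ passes.

*Randomized searches.* For the weaker passes, fix an environment whose actions form a net of $B(1)$ with mesh $\delta2^{-m-2}$. Answer each query with the net point nearest to its own candidate. Event (2) still has probability at least $1/2$. On it, every answer satisfies $y\cdot v\ge|y|/\kappa$ and $u\cdot v<0$. If an answer would be invalid, which happens only outside this event, return a true maximizer instead. $\square$

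### 4.3 Keeping the polytope balanced

The forms in Lemma 3 have slopes that shrink from level to level, which makes $K$ very asymmetric. To keep $K$ balanced we let the slopes grow. Later answers must then be nearly orthogonal to all earlier queries, although there are far more than $d$ of these.

Two devices make this possible. Each candidate rewards the part of its query that leaves a low-dimensional subspace, in the spirit of the wall function of [5]. In addition, the separating vector is built by a random walk in which constraints are frozen before they drift too far, as in discrepancy minimization [11].

**Theorem 4.** *For $d\ge2$ and $\sigma\le1/21$, every deterministic search needs $\Omega(d\log(d/\sigma))$ passes in some $\sigma$-balanced environment.*

*Proof.* A $(1/\sigma)$-conditioned polytope is $\sigma$-balanced. So Theorem 3 covers the case $\sigma\le1/d$ and the case of bounded $d$. It remains to force $\Omega(d\log d)$ passes for $\sigma=1/21$ and large $d$.

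*The adversary.* Write queries as $y=(y_0,y')\in\mathbb R\times\mathbb R^{d-1}$. There are $m=\lfloor\frac18\log_4d\rfloor$ stages of $n=\lfloor d/20\rfloor$ queries each. For stage $j$, put

$$L_j=4^jd^{1/8}\le d^{1/4},\qquad\lambda_j=1-\frac j{2m}\ge\frac12 .$$

The initial candidates are $(-1,\pm e_i/d)$, where the $e_i$ are the coordinate vectors of $\mathbb R^{d-1}$.

We construct points $z_0=0,z_1,\dots,z_{mn}\in\mathbb R^{d-1}$. Call $z_t$ a *checkpoint* if $t$ is a multiple of $n$ or of $\lfloor d^{1/16}\rfloor$. Let $U_t$ be the span of the checkpoints with index below $t$. Its dimension is $o(d)$.

Suppose query $t$ belongs to stage $j$. Let $q_t$ be the component of its $y'$ orthogonal to $U_t$. Choose a uniformly random unit vector $x_t$ orthogonal to

- the subspace $U_t$ and the vector $q_t$,
- all earlier $q_s$ and $x_s$ of stage $j$, and
- all frozen vectors, defined next.

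Put

$$g_t=\operatorname{unit}(q_t)-L_jx_t,\qquad z_t=z_{t-1}+3x_t/L_j,$$

and append the three candidates $\lambda_j(1,g_t)$ and $\lambda_j(-5,\pm g_t)$.

For a vector $g_s$ from a stage $i<j$, its *drift* in stage $j$ is $g_s\cdot(z_t-z_{(j-1)n})$. Once the absolute drift reaches $2^{i-j}$, the vector $g_s$ is *frozen* for the rest of stage $j$.

*Each stage can be completed.* Condition on the earlier stages, and halt stage $j$ if more than $d/4$ vectors become frozen. Until then, $x_t$ is drawn from a subspace of dimension at least $d/2$. Since $|g_s|\le2L_i$, the drift of $g_s$ is a martingale whose increments have conditional second moment at most $72\cdot16^{i-j}/d$. The drift stays constant after freezing. By Chebyshev's inequality, $g_s$ therefore becomes frozen with probability at most $72(n/d)4^{i-j}$.

The expected number of frozen vectors is thus at most $24n^2/d\le0.06d$, and the stage is halted with probability at most $0.24$. By the cap bound, with probability $1-o(1)$ all its vectors $x_t$ satisfy

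$$|x_t\cdot q_s|\le\varepsilon|q_s|,\qquad|x_t\cdot g_s|\le\varepsilon|g_s|\qquad\text{for all $s$ in earlier stages.}\tag{3}$$

Stage by stage, fix an outcome that is not halted and satisfies (3).

*Separation.* Let $t$ belong to stage $i$. We split $g_t\cdot z_{mn}$ into four contributions.

1. Before step $t$, we have $x_t\cdot z_{t-1}=0$, because $z_{t-1}$ is a checkpoint plus a combination of earlier $x_s$ from stage $i$. Also $q_t\perp U_t$, and $z_{t-1}$ is within $3d^{1/16}/L_1$ of the latest checkpoint. So $g_t\cdot z_{t-1}=o(1)$.
2. Step $t$ contributes exactly $-3$.
3. The rest of stage $i$ contributes $0$, by orthogonality.
4. In a stage $j>i$, each step changes the drift by at most $6\varepsilon4^{i-j}$, by (3). The absolute drift therefore ends at most at $(1+3\varepsilon)2^{i-j}$. These bounds sum to at most $1+3\varepsilon$.

Hence $-5<g_t\cdot z_{mn}<-1$. Also $|z_{mn}|<d$. So $u=(1,z_{mn})$ has negative inner product with every candidate.

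*Consistency.* Let $y$ be query $t$, in stage $j$, and put $\varphi=\max(y_0,-5y_0)\ge|y_0|$. For $s\ge t$ we have $g_s\perp U_t$, so $y'\cdot g_s=q_t\cdot g_s$. In particular, one candidate appended at time $t$ has value

$$H=\lambda_j(\varphi+|q_t|).$$

For later $s$ in stage $j$, we have $|q_t\cdot g_s|\le|q_t|$. For $s$ in a later stage, (3) gives $|q_t\cdot g_s|\le(1+L_m\varepsilon)|q_t|$, while the prefactor is at most $(1-\frac1{2m})\lambda_j$. Since $L_m\varepsilon=o(1/m)$, no later candidate has value above $H$.

Let $V$ be the set of all candidates and $H^*=\max_{v\in V}y\cdot v$. We have shown that the answer to $y$ attains $H^*$, and $H^*\ge H\ge|y_0|/2$.

Finally append the points $-\sigma V$. The polytope $K=\operatorname{conv}(V\cup-\sigma V)$ is $\sigma$-balanced, since it contains $0$ and $V$ spans $\mathbb R^d$. Each $v\in V$ has a partner $v'\in V$ with $v+v'=(\beta,0)$ and $|\beta|\le10$. Therefore

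$$-y\cdot v\le y\cdot v'+10|y_0|\le21H^*,$$

and the added points do not beat any answer. The search is still incomplete after $mn=\Omega(d\log d)$ passes. $\square$

## 5 Searching in random environments

We now turn to the kind of environment for which the linear bound was conjectured. Suppose that every trajectory has $T$ steps, that there are two actions, and that each state–action pair has at most two successors. Let the Deltas be independent and uniform on $[0,1]^d$, and let $\mathcal E_0=\{(T/2,\dots,T/2)\}$.

Write $q^\pi_e$ for the probability that policy $\pi$ uses transition $e$, and put

$$\rho^2=\max_\pi\sum_e(q_e^\pi)^2\le T.$$

**Theorem 5.** *There is a constant $C$ such that, for any transition probabilities with $T\ge C\rho\sqrt d$, we have $0\in\operatorname{int}K$ with probability at least $1-e^{-c(T+d)}$. Conditional on this event, a search based on Algorithm 1 takes $O(d)$ passes in expectation.*

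*Proof.* Let $\xi_e$ be the centered Deltas, so that $h(y)=\max_\pi\sum_eq_e^\pi\,y\cdot\xi_e$. Fix a unit vector $y$.

In the Bellman equation, bound the exponential of the maximum by the sum of exponentials, and apply Jensen's inequality to the average over successors. Since $\mathbb Ee^{y\cdot\xi_e}\le e^{1/8}$, induction gives $\mathbb Ee^{h(y)}\le(2e^{1/8})^T$. Hence $\mathbb Eh(y)\le T$.

For a lower bound, always take the action with larger expected immediate reward $y\cdot\xi_e$. The difference $Z$ between the two actions is a weighted sum of independent centered uniform variables. It satisfies $\mathbb EZ^2\ge1/12$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so $\mathbb E|Z|\ge1/6$ by Hölder's inequality. Reaching a state is independent of the Deltas that leave it. Each step thus gains $\mathbb E|Z|/2$, and $\mathbb Eh(y)\ge T/12$.

The value $h(y)$ is a convex $\rho$-Lipschitz function of the Deltas. Apply Talagrand's inequality with deviation $T/24$ on a $\frac1{100}$-net of the unit sphere with at most $201^d$ points. Since $T^2/\rho^2\ge\max(T,C^2d)$, the total failure probability is at most $\min(\frac12,e^{-c(T+d)})$. Passing from the net to the sphere gives

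$$B(T/50)\subseteq K\subseteq B(2T).$$

Run Algorithm 1 with $R=2T$ and $\kappa=100$, and abandon it if an answer contradicts these values. This costs $O(d)$ passes. If it is abandoned, restart with $R=T\sqrt d$ and unknown $\kappa$. The restart costs $O(d\log(T\sqrt d/\delta))$ passes, where $\delta=\min_{|y|=1}h(y)$.

It remains to control small $\delta$. If $0<\delta<t$, then $K$ contains $0$ but misses one of the $2d$ points $\pm t\sqrt d\,e_i$. Fix one such point. Condition on everything except a common shift of the $i$th coordinates of the at most four Deltas leaving $s_0$. This shift translates $K$ along $e_i$. It is uniform on an interval of length $1-r$, where $r$ is the range of those coordinates, and $\mathbb E[1/(1-r)]\le4$. By convexity, the event holds on an interval of shifts of length at most $t\sqrt d$. Hence

$$\Pr(0<\delta<t)\le8d^{3/2}t.$$

By Cauchy–Schwarz, the restart contributes at most $O(d\log(2Td))\,e^{-c(T+d)/2}=O(d)$ to the expectation. $\square$

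## 6 Discussion and conclusion

### 6.1 Special cases

*Random trees.* The hypothesis of Theorem 5 holds for all transition probabilities once $T\ge C^2d$. Much less is needed for the trees of [7], where each action has successor probabilities $(p,1-p)$ with independent uniform $p$.

Let $X_T$ be the value of $\rho^2$ at depth $T$. Its recursion takes a maximum over two actions of $p^2(1+X_{T-1})+(1-p)^2(1+X'_{T-1})$, with independent copies for the subtrees. Since $\mathbb E(p^2+(1-p)^2)^2=7/15$, we get

$$\|X_T\|_2\le\sqrt{14/15}\,\big(1+\|X_{T-1}\|_2\big),$$

so $\|X_T\|_2\le29$. The hypothesis therefore holds with probability $1-O(d^2/T^4)$.

*Probabilities of events.* If the metrics are indicators of $d$ events and $\mathcal E_0\subseteq[0,1]^d$, we can take $R=\sqrt d$. If the aspiration stays feasible under all translations of some constant length, Theorem 1 gives $O(d\log\log d)$ passes for every horizon and state space.

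### 6.2 Relationship to reinforcement learning

Algorithm 1 never needs an optimal policy. A pass only has to exceed the aspiration by the margin $R/\kappa$ in the given direction, and we need the value vector of the policy it returns. This resembles the positive-response oracle of [13]. For such passes, Theorems 1 and 3 determine the complexity of both deterministic and randomized searches. The bound does not involve an error tolerance, because the resulting simplex meets the aspiration set exactly.

### 6.3 The value of a good parameterization

By the symmetric form of John's theorem [1], applied to $K\cap(-K)$, every $\sigma$-balanced polytope is $(\sqrt d/\sigma)$-conditioned in suitable coordinates. For $\sigma=1/21$, a search that is given these coordinates needs $O(d\log\log d)$ passes. A deterministic search that is not given them needs $\Omega(d\log d)$ in the worst case. Knowing how to scale and combine the metrics thus saves a factor of order at least $\log d/\log\log d$.

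### 6.4 Limitations

We count passes with exactly known values, and we have not analyzed estimation errors or rounding in the convex programs. Theorem 5 concerns our search; the behavior of the angle-based heuristic of [7] remains unproved. The lower bounds do not apply to planners that inspect the environment by other means. For exactly maximizing passes we have proved them only for deterministic searches, and we do not know whether randomization helps there.
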